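# THE EXACT GAIN FROM RELAXATION IN MULTI-COLOR m-STEP SSOR PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adams conjectured that $\omega=1$ is a good relaxation parameter for the m-step SSOR preconditioner when few colors are used. For every $c\ge2$ and $m\ge1$ we determine the supremum, over symmetric positive definite matrices with $c$ colors, of the factor by which another $\omega\in(0,2)$ can reduce the condition number. It lies between $1/\sin(\pi/c)$ and $1.0031/\sin(\pi/c)$, and explicit Toeplitz matrices approach it. For SSOR used alone on the same matrices, we find the sharp gain in the rate of convergence and the exact range of the optimal $\omega$.

## 1. Introduction

We consider a real symmetric positive definite system

$$Kx=f \tag{1.1}$$

whose equations are divided into $c\ge2$ consecutive groups, called colors. In a Multi-color ordering the diagonal blocks of $K$ are diagonal matrices. We also allow general diagonal blocks, in which case SSOR means block SSOR. The class of all such partitioned matrices, of any order, is denoted by $\mathcal K_c$.

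After a symmetric block diagonal scaling, $K=I-L-L^T$ with $L$ strictly block lower triangular. For $0<\omega<2$, the SSOR splitting matrix and iteration matrix are

$$P_\omega=\frac{(I-\omega L)(I-\omega L^T)}{\omega(2-\omega)},\qquad G_\omega=I-P_\omega^{-1}K. \tag{1.2}$$

The m-step preconditioner $M_m$ of Adams [1983] satisfies $M_m^{-1}K=I-G_\omega^m$. We write $\kappa_m(\omega)$ for the ratio of the largest to the smallest eigenvalue of this matrix.

For two colors, $\omega=1$ minimizes both the spectral radius $\rho(G_\omega)$ (D'Sylva and Miles [1964], Young [1971]) and $\kappa_m(\omega)$ (Harrar and Ortega [1988]). Adams pointed out that the two-color theory does not extend to more colors. She found $\omega=1$ to be best for a six-color plane stress problem, and conjectured that it is a good choice whenever $c$ is small. We prove a sharp form of this conjecture:

$$\sup_{K\in\mathcal K_c}\ \sup_{0<\omega<2}\frac{\kappa_m(1)}{\kappa_m(\omega)}
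=\Gamma_{c,m}:=\sup_{0\le a<1}\frac{1-a^2}{\bigl(1-2a\cos\frac\pi c+a^2\bigr)\bigl(1-a^{2cm}\bigr)}. \tag{1.3}$$

Section 2 proves (1.3), shows that $\Gamma_{c,m}$ is within $0.31\%$ of $1/\sin(\pi/c)$, and treats the parametrized preconditioner. Section 3 considers SSOR used alone, first with one parameter and then with one for each color.

## 2. m-Step SSOR Preconditioners

### 2.1. Reduction to a Nilpotent Matrix

Norms are Euclidean unless stated otherwise, $(x,y)=x^Ty$, and $h=\pi/c$. For $|a|<1$ and a matrix $T$ with $\|T\|\le1$, define

$$\varphi_a(T)=(aI-T)(I-aT)^{-1}.$$

If $S=\varphi_a(T)$ and $v=u-aTu$, then $Sv=au-Tu$, and therefore

$$\|v\|^2-\|Sv\|^2=(1-a^2)\bigl(\|u\|^2-\|Tu\|^2\bigr),\qquad v-aSv=(1-a^2)u. \tag{2.1}$$

Thus $\varphi_a$ preserves each of the conditions $\|T\|\le1$ and $\|T\|<1$. Also $\varphi_a(\varphi_a(T))=T$ and $\varphi_{-a}(T)=-\varphi_a(-T)$.

**Lemma 1.**

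*Let $K\in\mathcal K_c$, $T=L^T(I-L^T)^{-1}$ and $a=\omega-1$. Then $T^c=0$, $\|T\|<1$, and the eigenvalues of $G_\omega$ are the squares of the singular values of $\varphi_a(T)$. The extreme eigenvalues of $P_\omega^{-1}K$ are the extreme values of*

$$R_a(u)=\frac{(1-a^2)(\|u\|^2-\|Tu\|^2)}{\|u-aTu\|^2}. \tag{2.2}$$

*Every strictly upper triangular $c\times c$ matrix $T$ with $\|T\|<1$ arises from some $K\in\mathcal K_c$.*

**Proof**

The matrix $T$ is strictly block upper triangular, so $T^c=0$. With $u=(I-L^T)x$ we have $Tu=L^Tx$ and

$$(x,Kx)=\|u\|^2-\|Tu\|^2,\qquad (x,P_\omega x)=\frac{\|u-aTu\|^2}{1-a^2}.$$

Hence $K$ is positive definite exactly when $\|T\|<1$. The quotient of the two forms is $R_a(u)$, which equals $1-\|Sv\|^2/\|v\|^2$ by (2.1). For the last assertion take $L^T=T(I+T)^{-1}$. ∎

We shall use the Poisson kernel $F(a,\theta)=(1-a^2)/(1-2a\cos\theta+a^2)$. For $0<\theta<\pi$,

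$$F(a,\theta)\sin\theta=\frac{2\lambda}{1+\lambda^2}\le1,\qquad \lambda=\frac{1-a}{1+a}\cot\frac\theta2. \tag{2.3}$$

When $\theta=h$, equality holds at

$$a_c=\tan\Bigl(\frac\pi4-\frac\pi{2c}\Bigr),\qquad\text{for which}\qquad \frac{2a_c}{1+a_c^2}=\cos h. \tag{2.4}$$

If $\theta=h$ and $a=e^{-t/c}$, then $\lambda=\tanh(t/2c)/\tan(\pi/2c)\le t/\pi$. Consequently

$$F(e^{-t/c},h)\sin h\le\frac{2\pi t}{\pi^2+t^2},\qquad 0<t\le\pi. \tag{2.5}$$

The next lemma is a form of Fejér's inequality for trigonometric polynomials. Its proof uses the shift model employed by Haagerup and de la Harpe [1992], and we include it because the expansion is needed later.

**Lemma 2.**

*Let $T$ be real with $T^c=0$ and $\|T\|\le1$, and let $\|u\|=\|Tu\|=1$. Then $(u,Tu)=\cos\theta$ with $h\le\theta\le\pi-h$.*

**Proof**

Put $\Delta=(I-T^TT)^{1/2}$. A telescoping sum gives

$$(y,z)=\sum_{k=0}^{c-1}(\Delta T^ky,\Delta T^kz)\qquad\text{for all }y,z. \tag{2.6}$$

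The vectors $d_k=\Delta T^ku$ satisfy $d_0=d_c=0$. Hence there are vectors $\xi_j$ such that

$$d_k=\sqrt{2/c}\,\sum_{j=1}^{c-1}\xi_j\sin jkh,\qquad 0\le k\le c.$$

By (2.6) and the orthogonality of the sines,

$$\sum_j\|\xi_j\|^2=1,\qquad (u,Tu)=\sum_j\|\xi_j\|^2\cos jh, \tag{2.7}$$

and the assertion follows. ∎

The value $\theta=h$ is attained by the $c\times c$ matrix $J$ with ones on the superdiagonal and zeros elsewhere, together with $u_*=\sqrt{2/c}\,(\sin kh)_{k=0}^{c-1}$.

### 2.2. Bounding the Largest Eigenvalue

Lemma 2 limits how far relaxation can raise the smallest eigenvalue of $P_\omega^{-1}K$. Relaxation can also lower the largest eigenvalue, and the two effects must be bounded together. We first prove a coarse bound and then use it to obtain a sharp one.

**Lemma 3.**

*Let $T,u,\theta$ be as in Lemma 2 and let $0<a<1$. Put*

$$p=\frac{1-a^2}{\|u-aTu\|^2}=F(a,\theta),$$

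*and let $s$ be the smallest singular value of $S=\varphi_a(T)$. Then $0<s\le a$ and*

$$\frac p{1-s^2}\le\frac c{(1+s)(1+\sqrt s)^2}. \tag{2.8}$$

**Proof**

Every eigenvalue of $S$ equals $a$, so $0<s\le a$. Restricting $T$ to the span of $u,Tu,\dots,T^{c-1}u$ preserves $p$ and cannot decrease $s$. Since (2.8) becomes stronger as $s$ increases, we may assume that $T$ has order $n\le c$.

Let $S=UH$ be the polar decomposition. Then $\det U=1$ and $sI\le H\le I$. Let $v$ be the unit vector in the direction of $u-aTu$. By (2.1), $\|Sv\|=1$, so $Hv=v$ and $Uv=Sv$. Define

$$W=H+sH^{-1},\qquad Y=I-\tfrac12(U+U^T).$$

The eigenvalues of $W$ lie in $[2\sqrt s,1+s]$, as in the usual proof of the Kantorovich inequality. Since $Wv=(1+s)v$,

$$2\sqrt s\,I+(1-\sqrt s)^2vv^T\le W\le(1+s)I.$$

The matrix $Y$ is positive semidefinite. Its nonzero eigenvalues have even multiplicity because $\det U=1$, and so $\operatorname{tr}Y\ge2(v,Yv)$. It follows that

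$$\operatorname{tr}(YW)\ge(1+\sqrt s)^2\bigl(1-(v,Sv)\bigr).$$

On the other hand $UW=S+sS^{-T}$, so

$$\operatorname{tr}(YW)=\operatorname{tr}W-n(a+s/a)\le c(1-a)(a-s)/a.$$

The second identity in (2.1) gives

$$(1-a^2)p=\|v-aSv\|^2=(1-a)^2+2a\bigl(1-(v,Sv)\bigr).$$

Combining the last three relations,

$$p\le\frac1{1+a}\left(1-a+\frac{2c(a-s)}{(1+\sqrt s)^2}\right).$$

For fixed $s$ the right side is a linear fractional function of $a$, and is monotone on $[s,1]$. Its values at the ends are $(1-s)/(1+s)$ and $c(1-s)/(1+\sqrt s)^2$. The second is the larger, since $(1+\sqrt s)^2\le2(1+s)$. This proves (2.8). ∎

**Lemma 4.**

*In the setting of Lemma 3, suppose that $p/(1-s^2)>1/\sin h$. Then $p>1$, and for every $m\ge1$*

$$\frac p{1-s^{2m}}\le\frac{F(a,h)}{1-a^{2cm}}. \tag{2.9}$$

**Proof**

If $c=2$, then $\theta=\pi/2$ and $s\le a$ give $p/(1-s^2)\le1/(1+a^2)$, contrary to the hypothesis. So $c\ge3$. By (2.8) and $\sin h<h$, we have $(1+s)(1+\sqrt s)^2<\pi$. The left side exceeds $3.2$ when $s^2=1/10$. Hence $s^2<1/10$ and

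$$F(a,h)\ge p>\frac{0.9}{\sin h}>1. \tag{2.10}$$

We keep the notation of the proof of Lemma 2 and put

$$A=a^{2c},\qquad q_j=1-2a\cos jh+a^2,\qquad q=\|u-aTu\|^2=\sum_jq_j\|\xi_j\|^2.$$

*(1) A test vector for $s$.* Let

$$y=(aI-T)^{-1}(I-aT)^{-1}\bigl(I-2(\cos h)T+T^2\bigr)u,$$

and put $v=(I-aT)y$ and $w=(aI-T)y=Sv$. Define

$$w_k=\Delta T^kw,\qquad g=\sum_{k=0}^{c-1}a^{c-1-k}w_k,\qquad \gamma=\frac{1-a^2}{1-A}\|g\|^2.$$

Since $y=\sum_{k=0}^{c-1}a^{-k-1}T^kw$, we have $\Delta y=a^{-c}g$. Then (2.1) gives

$$\|v\|^2-\|w\|^2=\gamma(1-A)/A. \tag{2.11}$$

For $1\le k\le c-1$,

$$w_{k-1}-aw_k=d_{k-1}-2(\cos h)d_k+d_{k+1}=\sqrt{2/c}\,\sum_j\frac{q_1-q_j}a\,\xi_j\sin jkh.$$

Let $B$ be the $(c-1)\times c$ bidiagonal matrix that forms the differences on the left. Its null space is spanned by $(a^{c-1},\dots,a,1)$, whose squared length is $(1-A)/(1-a^2)$. The tridiagonal matrix $BB^T$ has eigenvalues $q_j$ and eigenvectors $(\sin jkh)_{k=1}^{c-1}$.

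Split the sequence $(w_k)$, one coordinate at a time, into its components in the null space and the row space of $B$. With (2.6) this gives

$$\|w\|^2=\gamma+\eta,\qquad \eta=\sum_j\frac{(q_j-q_1)^2}{a^2q_j}\|\xi_j\|^2\le\frac{q-q_1}{a^2}. \tag{2.12}$$

We shall prove that

$$\gamma\ge Aq_1/a^2. \tag{2.13}$$

Granting this, (2.11) and (2.12) yield

$$\frac1{1-s^2}\le\frac{\|v\|^2}{\|v\|^2-\|w\|^2}=\frac{1+A\eta/\gamma}{1-A}\le\frac{q}{q_1(1-A)}.$$

Since $pq/q_1=F(a,h)$, this is (2.9) for $m=1$. If $s^2\ge A$, the general case follows on dividing by $\sum_{i<m}s^{2i}\ge\sum_{i<m}A^i$. If $s^2<A$, it follows directly from $p\le F(a,h)$.

*(2) A formula for $\gamma$.* We have the partial fraction expansion

$$\frac{1-2z\cos h+z^2}{(a-z)(1-az)}=\frac1a+\frac{q_1}{1-a^2}\left(\frac1{a-z}-\frac1{a(1-az)}\right).$$

Because $d_0=0$, it gives

$$\Delta y=\frac{q_1}{a(1-a^2)}\sum_{k=1}^{c-1}(a^{-k}-a^k)d_k.$$

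The matrix $BB^T$ maps $(a^{-k}-a^k)_{k=1}^{c-1}$ to $\bigl(0,\dots,0,a^{1-c}(1-A)\bigr)$. Taking the inner product with its $j$th eigenvector,

$$q_j\sum_{k=1}^{c-1}(a^{-k}-a^k)\sin jkh=(-1)^{j+1}a^{1-c}(1-A)\sin jh.$$

Therefore

$$\gamma=\frac{2q_1^2(1-A)}{c(1-a^2)^3}\|X\|^2,\qquad X=\sum_{j=1}^{c-1}(-1)^{j+1}F(a,jh)\sin(jh)\,\xi_j.$$

Writing $a=e^{-t/c}$, we see that (2.13) is equivalent to

$$\|X\|^2\ge Z:=2cF(a,h)\frac{\sinh^2(t/c)}{e^{2t}-1}. \tag{2.14}$$

*(3) A lower bound for $\|X\|$.* Since $p>1$, we have $\cos\theta>0$. By (2.3) and (2.10), $\sin\theta<\frac{10}9\sin h$. As $\tan^2h\le3$,

$$\cos^2h-\cos^2\theta<\tfrac{19}{81}\sin^2h\le\tfrac{57}{81}\cos^2h.$$

Thus $\cos\theta>\frac12\cos h$, and

$$\cos h-\cos\theta<\frac{19}{81}\cdot\frac{2\sin^2h}{3\cos h}.$$

The numbers $\cos jh$ are the zeros of the Chebyshev polynomial $U_{c-1}$. Its differential equation gives $(1-x^2)U_{c-1}''=3xU_{c-1}'$ at each zero, so

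$$\sum_{j=2}^{c-1}\frac1{\cos h-\cos jh}=\frac{U''_{c-1}(\cos h)}{2U'_{c-1}(\cos h)}=\frac{3\cos h}{2\sin^2h}.$$

By (2.7) and the Cauchy–Schwarz inequality,

$$\Bigl(\sum_{j\ge2}\|\xi_j\|\Bigr)^2\le(\cos h-\cos\theta)\frac{3\cos h}{2\sin^2h}<\frac{19}{81}<\frac14.$$

In particular $\|\xi_1\|^2>3/4$. By (2.3) and (2.10), the coefficients in $X$ have modulus at most $1$ and the first exceeds $0.9$. Hence $\|X\|>0.45\sqrt3-0.5$, and $\|X\|^2>0.078$.

*(4) An upper bound for $Z$.* For $t\le5\pi/8$ the right side of (2.5) is at most $80/89<0.9$. So (2.10) forces $t>5\pi/8>1.95$. For $c\ge3$ we have $c\sin h\ge3\sqrt3/2$ and $c\sinh(t/c)\le3\sinh(t/3)$. With (2.3) these give

$$Z\le4\sqrt3\,\frac{\sinh^2(t/3)}{e^{2t}-1}.$$

The logarithmic derivative of the right side is less than $\frac23\coth(t/3)-2$, which is negative for $t\ge1.95$. At $t=1.95$ the right side is less than $0.07$. This proves (2.14) and the lemma. ∎

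### 2.3. The Gain in the Condition Number

We can now prove (1.3).

**Theorem 1.**

*Let $c\ge2$ and $m\ge1$. Then*

1. *$\kappa_m(1)\le\Gamma_{c,m}\,\kappa_m(\omega)$ for every $K\in\mathcal K_c$ and every $\omega\in(0,2)$.*
2. *No smaller constant is valid, even for Toeplitz matrices with one equation of each color.*
3. *$1\le\Gamma_{c,m}\sin(\pi/c)<1.0031$.*

**Proof**

We begin with (3). The lower bound follows by taking $a=a_c$. For the upper bound it suffices to take $m=1$ and $a=e^{-t/c}$ with $t>0$. If $t\ge2.9$, use (2.3) and $1/(1-e^{-5.8})<1.0031$. If $t\le2.9$, use (2.5) and

$$\frac{2\pi t}{\pi^2+t^2}\le1-e^{-2t}.$$

This inequality holds because $2t+2\log(\pi-t)-\log(\pi^2+t^2)$ is concave on $[0,\pi)$, vanishes at $0$, and is positive at $2.9$.

To prove (1), let $T$ and $a$ be as in Lemma 1. The cases $T=0$ and $a=0$ are trivial. Replacing $(T,a)$ by $(-T,-a)$ if necessary, we assume $a>0$. Put $\tau=\|T\|$, $T_0=T/\tau$ and $b=a\tau$, and choose $u$ with $\|u\|=\|T_0u\|=1$. Let $p$ and $s$ be the quantities of Lemma 3 for $T_0$, $u$ and the parameter $b$. Set

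$$\delta=1-\tau^2,\qquad \varepsilon=1-s^2,\qquad \mu=\frac{1-a^2}{1-b^2}<1.$$

Since $s\le b\le\tau$, we have $\delta\le\varepsilon$.

The extreme eigenvalues of $P_1^{-1}K$ are $\delta$ and $1$. The smallest eigenvalue of $P_\omega^{-1}K$ is at most $R_a(u)=\mu p\delta$. At every vector, $R_a$ is at least $\mu$ times the quotient (2.2) formed with $T_0$ and $b$. So the largest eigenvalue of $P_\omega^{-1}K$ is at least $\mu\varepsilon$.

Let $\psi(x)=1-(1-x)^m$ on $[0,1]$ and $\psi(x)=1$ for $x>1$. Then

$$\frac{\kappa_m(1)}{\kappa_m(\omega)}\le\frac{\psi(\mu p\delta)}{\psi(\delta)\,\psi(\mu\varepsilon)}. \tag{2.15}$$

We use two properties of $\psi$. First, concavity gives $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$. Second, for $0<\lambda\le1$ the ratio $\psi(\lambda x)/\psi(x)$ is nondecreasing on $(0,1]$. This holds because $x\psi'(x)/\psi(x)=m/\sum_{i=0}^{m-1}(1-x)^{-i}$ is nonincreasing on $(0,1)$.

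If $p\ge1$, the right side of (2.15) is at most

$$\frac{p\,\psi(\mu\delta)}{\psi(\delta)\psi(\mu\varepsilon)}\le\frac p{\psi(\varepsilon)}=\frac p{1-s^{2m}}.$$

When $p/\varepsilon\le1/\sin h$ this is at most $1/\sin h\le\Gamma_{c,m}$. Otherwise it is at most $\Gamma_{c,m}$ by Lemma 4.

If $p<1$, Lemma 4 shows that $p/\varepsilon\le1/\sin h$. The right side of (2.15) is then at most

$$\frac{\psi(\mu p)}{\psi(\mu\varepsilon)}\le\max\{1,p/\varepsilon\}\le\frac1{\sin h}\le\Gamma_{c,m}.$$

Finally, to prove (2), fix $0\le b<1$. For $0<r<1$ define

$$a=rb,\qquad\omega=1+a,\qquad S=r\varphi_b(J),\qquad T=\varphi_a(S). \tag{2.16}$$

The matrix $S$ is upper triangular with diagonal entries $a$, and $\|S\|<1$. So $T$ is strictly upper triangular with $\|T\|<1$, and it determines a matrix $K\in\mathcal K_c$ by Lemma 1. Expanding $L^T=T(I+T)^{-1}$ in powers of $J$ gives

$$K_{ii}=1,\qquad K_{ij}=-\frac{r(1-b^2)}{1-r^2b^2}\left(\frac{b-r}{1-rb}\right)^{|i-j|-1}\quad(i\ne j). \tag{2.17}$$

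Since $I-J^TJ$ has rank one, (2.1) shows that $c-1$ singular values of $\varphi_b(J)$ equal $1$. The determinant shows that the remaining one is $b^c$. As $\varphi_a(T)=S$,

$$\rho(G_\omega)=r^2,\qquad \kappa_m(\omega)=\frac{1-r^{2m}b^{2cm}}{1-r^{2m}}. \tag{2.18}$$

Now take $v=u_*-bJu_*$, for which $\|Sv\|=r\|v\|$, and put $y=v-aSv$. By (2.1),

$$\|y\|^2-\|Ty\|^2=(1-a^2)(1-r^2)\|v\|^2,$$

and $y\to(1-b^2)u_*$ as $r\to1$. Since $\|v\|^2=1-2b\cos h+b^2$,

$$\delta=1-\rho(G_1)\le(1-r^2)\left(\frac1{F(b,h)}+o(1)\right). \tag{2.19}$$

Using $\kappa_m(1)\ge1/(m\delta)$, we conclude that

$$\liminf_{r\to1}\frac{\kappa_m(1)}{\kappa_m(\omega)}\ge\frac{F(b,h)}{1-b^{2cm}}.$$

Taking the supremum over $b$ proves (2). ∎

Direct sums of copies of (2.17), reordered by color, give sparse examples of arbitrarily large order. Replacing $T$ by $-T$ shows that underrelaxation can gain exactly as much as overrelaxation.

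For $c=2$, formula (1.3) gives $\Gamma_{2,m}=1$, which is the result of Harrar and Ortega [1988]. We know of no earlier sharp bound for any $c\ge3$. The analysis of SSOR by Rayleigh quotients is classical (see Young [1971] and Axelsson [1972]), and Oswald [1994] gives worst case estimates for SOR. These works estimate convergence in terms of spectral data of the matrix, whereas Theorem 1 compares two parameters on the same matrix using only $c$ and $m$. The matrix $\varphi_b(J)$ in (2.16) is a familiar extremal for norm estimates of contractions (see Davies and Simon [2006]).

### 2.4. The Parametrized Preconditioner

Following Johnson, Micchelli, and Paul [1983], Adams also replaces $I-G_\omega^m$ by a polynomial of degree $m$ in $P_\omega^{-1}K$ that vanishes at zero. Suppose this polynomial is chosen by the min-max criterion on the smallest interval containing the spectrum. The ratio of its extreme values on that interval is the Chebyshev bound

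$$\kappa_m^P(\omega)=\chi\bigl(\kappa_1(\omega)^{-1/2}\bigr)^{-2},\qquad\chi(y)=\tanh(m\operatorname{artanh}y),\quad\chi(1)=1.$$

For odd $m$ these extreme values occur at the ends of the interval, so $\kappa_m^P(\omega)$ is the condition number itself.

**Corollary 1.**

*For every $m\ge1$, the supremum of $\kappa_m^P(1)/\kappa_m^P(\omega)$ over $K\in\mathcal K_c$ and $0<\omega<2$ is $\Gamma_{c,1}$.*

**Proof**

Since $\chi'(\tanh x)=m\cosh^2x/\cosh^2mx$, the function $\chi$ is increasing and concave, with $\chi(0)=0$ and $\chi'(0)=m$. The ratio is therefore at most $\max\{1,\kappa_1(1)/\kappa_1(\omega)\}\le\Gamma_{c,1}$. In the example (2.16), both $\kappa_1(1)$ and $\kappa_1(\omega)$ tend to infinity as $r\to1$. The ratio is then asymptotic to $\kappa_1(1)/\kappa_1(\omega)$, which proves sharpness. ∎

## 3. SSOR Used Alone

### 3.1. Choosing ω

The reduction of Section 2.1 also extends the two-color theorem for the spectral radius to any number of colors.

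**Theorem 2.**

*Let $K\in\mathcal K_c$ not be block diagonal, and let $a_c$ be given by (2.4). Then*

1. *For every $\omega\in(0,2)$,*
$$-\log\rho(G_\omega)\le\frac{-\log\rho(G_1)}{\sin(\pi/c)}.$$
*The constant is best possible over $\mathcal K_c$.*
2. *Every $\omega\in(0,2)$ that minimizes $\rho(G_\omega)$ satisfies $|\omega-1|\le a_c\sqrt{\rho(G_\omega)}$.*
3. *For each $r\in(0,1)$ and each choice of sign, some matrix in $\mathcal K_c$ has the unique minimizer $\omega=1\pm ra_c$, with $\rho(G_\omega)=r^2$.*

**Proof**

Let $T$ and $a$ be as in Lemma 1. Put $S=\varphi_a(T)$, $\tau=\|T\|>0$ and $r=\|S\|$, so that $\rho(G_1)=\tau^2$ and $\rho(G_\omega)=r^2$.

To prove (1), apply Lemma 2 to $T/\tau$ and a unit vector $u$ with $\|Tu\|=\tau$. Put $\zeta=\tau e^{i\theta}$ and $\zeta'=(a-\zeta)/(1-a\zeta)$. Then $r\ge\|au-Tu\|/\|u-aTu\|=|\zeta'|$, and

$$\frac r{1-r^2}\ge\frac{|\operatorname{Im}\zeta'|}{1-|\zeta'|^2}=\frac{|\operatorname{Im}\zeta|}{1-|\zeta|^2}\ge\frac{\tau\sin h}{1-\tau^2}.$$

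Hence

$$\sinh(-\log r)\le\frac{\sinh(-\log\tau)}{\sin h}\le\sinh\left(\frac{-\log\tau}{\sin h}\right),$$

which is the stated bound. Sharpness follows from (2.18) and (2.19) with $b=a_c$ and $r\to1$.

For (2) and (3) we use the following derivative, in which $u$ is fixed and $v=u-aTu$:

$$\frac{(1-a^2)^2}2\,\frac{\partial}{\partial a}\frac{\|u-aTu\|^2}{1-a^2}
=a\bigl(\|u\|^2+\|Tu\|^2\bigr)-(1+a^2)(u,Tu)=(v,Sv). \tag{3.1}$$

Suppose (2) fails. By symmetry we may assume that $b=a/r>a_c$. The triangular matrix $S$ has diagonal $aI$ and differs from $aI$, so $b<1$. Then $T_0=\varphi_b(S/r)$ satisfies $T_0^c=0$ and $\|T_0\|\le1$.

Let $v\ne0$ satisfy $\|Sv\|=r\|v\|$, scaled so that $u_0=v-bSv/r$ is a unit vector. By (2.1), $\|T_0u_0\|=1$ and

$$(1-b^2)v=u_0-bT_0u_0,\qquad(1-b^2)Sv/r=bu_0-T_0u_0.$$

Lemma 2 and (2.4) now give

$$(1-b^2)^2(v,Sv)/r\ge2b-(1+b^2)\cos h>0.$$

By (3.1), $\partial R_a(u)/\partial a<0$ at every unit vector $u$ that minimizes $R_a$. By compactness of the unit sphere, a small decrease in $a$ increases $\min_uR_a(u)=1-\rho(G_\omega)$. This contradicts the optimality of $\omega$.

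For (3), take (2.16) with $b=a_c$. The vector $v=u_*-bJu_*$ has $\|Sv\|=r\|v\|$, and $(v,Sv)=0$ by (2.4). Fix $u=(I-aT)^{-1}v$. Since $x/(1+x^2)$ increases on $(-1,1)$, the middle expression in (3.1), evaluated at a parameter $a'$, has the sign of $a'-a$. Thus for $a'\ne a$,

$$1-\rho(G_{1+a'})\le R_{a'}(u)<R_a(u)=1-r^2.$$

So $1+ra_c$ is the unique minimizer. Replacing $T$ by $-T$ gives $1-ra_c$. ∎

For $c\ge3$ the optimal parameters therefore fill exactly the open interval $(1-a_c,1+a_c)$, the midpoint coming from $K=I$. Table I gives some values.

**Table I. Limits of Relaxation with c Colors**

| $c$ | Sharp gain in rate | Range of the optimal $\omega$ |
|---|---|---|
| 2 | 1 | 1 |
| 3 | 1.155 | (0.732, 1.268) |
| 4 | 1.414 | (0.586, 1.414) |
| 6 | 2 | (0.423, 1.577) |
| 10 | 3.236 | (0.273, 1.727) |

### 3.2. One Parameter for Each Color

Now let color $j$ be relaxed with its own parameter $\omega_j\in(0,2)$ on both passes. We denote the splitting matrix by $P_\Omega$ and the iteration matrix by $G_\Omega$.

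**Theorem 3.**

*For every $K\in\mathcal K_c$ and all such parameters,*

$$1-\rho(G_\Omega)\le(c-1)\bigl(1-\rho(G_1)\bigr),$$

*and the constant $c-1$ is best possible.*

**Proof**

For the inequality we use the inner product and norm defined by $K$. Let $\Pi_j$ be the orthogonal projector onto the vectors supported on color $j$, and let $C_j=I-\omega_j\Pi_j$. Then $\|C_j\|\le1$ and $\rho(G_\Omega)=\|C_c\cdots C_1\|^2$. We may assume that $\rho(G_1)>0$.

Choose a unit vector $y_1$ at which $(I-\Pi_c)\cdots(I-\Pi_1)$ attains its norm. Necessarily $\Pi_1y_1=0$. Put $z_1=y_1$, and for $j\ge2$ put $y_j=(I-\Pi_j)y_{j-1}$ and $z_j=C_jz_{j-1}$. Then

$$\sum_{j=2}^c\|y_j-y_{j-1}\|^2=1-\rho(G_1).$$

Let $\ell_j=1-\|z_j\|^2+\|z_j-y_j\|^2$, so that $\ell_1=0$. Since $z_j-z_{j-1}$ is orthogonal to $y_j$,

$$\ell_j=1-\|z_{j-1}\|^2+\|z_{j-1}-y_j\|^2.$$

As $\|z_{j-1}\|\le1$, the triangle inequality gives $\sqrt{\ell_j}\le\sqrt{\ell_{j-1}}+\|y_j-y_{j-1}\|$. Summing and applying the Cauchy–Schwarz inequality,

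$$1-\rho(G_\Omega)\le1-\|z_c\|^2\le\ell_c\le(c-1)\bigl(1-\rho(G_1)\bigr).$$

For sharpness, let $K$ have order $c$, unit diagonal, $K_{1c}=K_{c1}=1-\epsilon$, and all other entries equal to $\sigma\in(0,1)$. At $\epsilon=0$ it is positive semidefinite, with null space spanned by $x=(1,0,\dots,0,-1)^T$. Since $x^TKx=2\epsilon$, first order perturbation of a simple eigenvalue shows that $K$ is positive definite for small $\epsilon>0$ and that

$$1-\rho(G_\Omega)=\frac{2\epsilon}{x^TP_\Omega x}+O(\epsilon^2),\qquad x^TP_\Omega x=\sum_{j=1}^c\frac{\bigl(x_j-\omega_j(L^Tx)_j\bigr)^2}{\omega_j(2-\omega_j)}.$$

Take $\omega_1=\omega_c=1$ and $\omega_j=\omega$ for the other colors. Then

$$\lim_{\epsilon\to0}\frac{1-\rho(G_\Omega)}{1-\rho(G_1)}=\frac{1+(c-2)\sigma^2}{1+(c-2)\sigma^2\omega/(2-\omega)},$$

which tends to $c-1$ as $\sigma\to1$ and $\omega\to0$. ∎

## 4. Summary and Conclusions

For symmetric positive definite matrices with $c$ colors, Theorem 1 gives the exact limit on what the choice of $\omega$ can do for the condition number of the m-step SSOR preconditioned system. The limit does not grow with the size of the system, and it is within $0.31\%$ of $1/\sin(\pi/c)$ for every $m$.

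In this sense Adams's conjecture is true. The standard estimate for the number of conjugate gradient iterations is proportional to the square root of the condition number. Tuning $\omega$ improves that estimate by a factor of less than $1.08$ with three colors, and less than $1.42$ with the six colors of her plane stress problem. Actual iteration counts depend on the whole spectrum and on the right hand side, and our theorems do not compare them.

For SSOR used alone, the sharp gain in the rate of convergence is $1/\sin(\pi/c)$, and the optimal $\omega$ lies within $\tan(\frac\pi4-\frac\pi{2c})$ of $1$. With one parameter for each color, the sharp gain in $1-\rho$ is $c-1$. These constants are sharp over all of $\mathcal K_c$, and smaller ones may hold for particular finite element discretizations.
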